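# Regularized linear autoencoders recover the principal components: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When the latent units of a linear autoencoder carry distinct $\ell_2$ penalties, every local minimum is global and consists of the principal directions in order. Bao, Lucas, Sachdeva and Grosse obtained this theorem through eight lemmas, building on an earlier analysis of uniform penalties. We give a short, self-contained proof. At a stationary point, the decoder columns are eigenvectors of one symmetric matrix, with the penalties as eigenvalues. This classifies the stationary points in a few lines. One explicit perturbation then rules out all the non-optimal ones. The proof also shows that these points are strict saddles, and it allows the data covariance to have repeated eigenvalues.

## 1 Introduction

Linear autoencoders (LAEs) are among the few models for which we can say exactly what representation a training objective selects. Reconstruction error alone selects the principal subspace, but no basis of it [2]. Uniform weight decay determines the weights up to an orthogonal transformation of the latent space [7]. Bao et al. [1] showed that giving each latent unit its own penalty leaves only the signs undetermined, and creates no spurious local minima.

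Their argument removes the symmetry in stages. It first describes the stationary points up to an orthogonal matrix, using an induction on a quadratic matrix equation and a classification from [7]. It then reduces this matrix to a signed permutation by computing the loss along Givens rotations. Finally, it excludes deficient rank and incorrect order by separate arguments.

We use the distinct penalties at the outset, so the orthogonal matrix never appears. We then treat an inactive unit, a missing component and a wrong order as the same defect: some unit captures less variance than it should.

This note makes three contributions. 1) We read off all stationary points directly from the gradient equations (Section 4.1). 2) We prove the recovery theorem, together with the strict saddle property, from a single second-order computation (Section 4.2). 3) We correct the indexing in the published formula for non-optimal stationary points, and exhibit a saddle that latent rotations cannot detect (Section 4.3). The complete proofs, in Appendix A, use only the spectral theorem and elementary calculus.

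## 2 Preliminaries

Let $X\in\mathbb R^{m\times n}$ be the data, and let $\Sigma=\frac1nXX^\top$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_m^2\ge0$. Fix $k<m$ and penalties $0<\lambda_1<\dots<\lambda_k$. Put $S=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. For an encoder $W_1\in\mathbb R^{k\times m}$ and a decoder $W_2\in\mathbb R^{m\times k}$, the objective of [1] is

$$
\mathcal L(W_1,W_2)=\tfrac1n\|X-W_2W_1X\|_F^2+\|\Lambda^{1/2}W_1\|_F^2+\|W_2\Lambda^{1/2}\|_F^2. \tag{1}
$$

We write $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue.

**Gradient equations.** Let $R=I-W_2W_1$ and $C=R\Sigma$. The first term of (1) is $\mathrm{Tr}(R\Sigma R^\top)$, so

$$
\nabla_{W_1}\mathcal L=2(\Lambda W_1-W_2^\top C),\qquad \nabla_{W_2}\mathcal L=2(W_2\Lambda-CW_1^\top).
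$$

Denote the columns of $W_1^\top$ by $v_j$ and those of $W_2$ by $w_j$. A point is stationary exactly when

$$
Cv_j=\lambda_jw_j,\qquad C^\top w_j=\lambda_jv_j\qquad(j=1,\dots,k). \tag{2}
$$

## 3 Related work

The closest work is that of Bao et al. [1], whose Theorems 1–3 correspond to ours in number and content. We know of no other proof of their full recovery theorem. Their results on conditioning, nested dropout and the rotation augmented gradient are separate, and we do not revisit them.

Kunin et al. [7] introduced the matrix $C$ and used its positivity to prove the Transpose Theorem for uniform penalties. Our proof of Theorem 1 is a condensed form of their argument, which [1] also follows. The simplification offered here lies in Theorems 2 and 3.

The use of distinct weights to separate eigenvectors goes back at least to Brockett [3] and Oja et al. [9]. For a weighted trace-penalty objective in a single matrix, Gao et al. [4] obtain orthogonal columns because the Gram matrix commutes with the weight matrix. Our orthogonality step rests on the same mechanism. Iglesias et al. [5] show that minimizing a column-weighted penalty over the factorizations of a fixed matrix gives a weighted nuclear norm. That equivalence concerns global minima and does not exclude local ones.

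Our perturbation combines two known moves: the tilt toward an unused eigenvector of Baldi and Hornik [2], and the latent rotation of [1]. What we add is a ratio between them that works at every non-optimal stationary point. The closing step, which compares the surviving candidates with a minimizer known to exist, is standard; see, for example, [8].

Recent work studies ordered or identifiable representations through nonlinear autoencoders [11], prefix losses [10] and priors on the latent variables [6].

## 4 Non-uniform $\ell_2$ regularization

Section 4.1 describes the stationary points of (1), and Section 4.2 identifies the minima among them. Section 4.3 compares the results with [1] on a small example.

### 4.1 Loss landscape

**Theorem 1 (Transpose Theorem).** *If $(W_1,W_2)$ is stationary, then $C$ is symmetric positive semidefinite and $W_1^\top=W_2$.*

The proof is in Appendix A.1. At a stationary point we write $W=W_1^\top=W_2$.

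**Theorem 2 (Landscape Theorem).** *A pair $(W_1,W_2)$ is stationary if and only if $W_1^\top=W_2$, the columns $w_j$ are pairwise orthogonal, and there are numbers $\mu_j\ge\lambda_j$ such that*

$$
\Sigma w_j=\mu_jw_j,\qquad \|w_j\|^2=1-\lambda_j/\mu_j\qquad(j=1,\dots,k). \tag{3}
$$

Thus each unit either is inactive, with $w_j=0$ and $\mu_j=\lambda_j$, or holds a principal direction of variance $\mu_j$. The reason is that Theorem 1 turns (2) into the symmetric eigenvalue equation $Cw_j=\lambda_jw_j$. Distinct penalties make the columns orthogonal, and the equations then decouple. The proof is in Appendix A.2.

### 4.2 Recovery of the ordered principal directions

**Theorem 3.** *Suppose $\lambda_k<\sigma_k^2$. The global minima of (1) are exactly the points*

$$
W_1^\top=W_2=U(I-\Lambda S^{-2})^{1/2}, \tag{4}
$$

*where $U\in\mathbb R^{m\times k}$ satisfies $U^\top U=I$ and $\Sigma U=US^2$. Every other stationary point is a strict saddle. In particular, every local minimum is global.*

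When the top $k$ eigenvalues are simple, $U$ is unique up to the signs of its columns. These signs form the diagonal matrix $P$ of [1, Theorem 3], so that theorem follows in full.

The proof is in Appendix A.3. Its idea is to take the first unit $i$ with $\mu_i\ne\sigma_i^2$ and tilt $w_i$ toward the principal direction it ought to hold. If a later unit already holds that direction, the perturbation also rotates the two units into each other. One formula gives the curvature in all cases.

### 4.3 A saddle that rotation does not detect

Let $\Sigma=\mathrm{diag}(6,3,2)$, with coordinate vectors $u_1,u_2,u_3$, and let $\Lambda=\mathrm{diag}(1,2)$. By Theorem 2,

$$
W=\sqrt{2/3}\,\begin{bmatrix}u_2&u_1\end{bmatrix}
$$

is stationary, with $\mu_1=3$ and $\mu_2=6$.

The formula $W=U(I-\Lambda S^{-2})^{1/2}P^\top$ printed in [1, Theorem 2], with $P$ a partial signed permutation, allows only the squared column norms $0$, $5/6$ and $1/3$. It therefore misses this point. It also misses the stationary point $[\,u_3/\sqrt2\ \ \ 0\,]$. Equation (3) makes the two corrections needed: a penalty stays with its latent unit when components are permuted, and a unit may hold a component outside the top $k$. The global minima are unaffected.

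In the displayed example $W^\top W=\frac23I$, so the loss is constant under all latent rotations. Rotation alone thus cannot reveal that the order is wrong. The direction of Appendix A.3 is $Z=[\,\frac89u_1\ \ \ {-\frac23}u_2\,]$, and along $W+tZ$ the loss changes by $-\frac{32}{81}t^2+O(t^3)$.

## 5 Conclusion

The two properties of the penalties play separate roles. Because they are distinct, every stationary point is aligned with principal directions. Because they increase, the first unit out of place has a direction of negative curvature. Together these two facts give the recovery theorem.

## Appendix A: Complete proofs

### A.1 Proof of Theorem 1

Since $I=R^\top+W_1^\top W_2^\top$ and $CW_1^\top=W_2\Lambda$, we have

$$
C=CR^\top+CW_1^\top W_2^\top=R\Sigma R^\top+W_2\Lambda W_2^\top,
$$

which is symmetric positive semidefinite. Subtracting the two equations in (2) now gives $(C+\lambda_jI)(v_j-w_j)=0$. The matrix $C+\lambda_jI$ is positive definite, so $v_j=w_j$. ∎

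### A.2 Proof of Theorem 2

At a stationary point, $C$ is symmetric and $Cw_j=\lambda_jw_j$. The $\lambda_j$ are distinct, so the $w_j$ are pairwise orthogonal. Hence

$$
\lambda_jw_j=C^\top w_j=\Sigma(I-WW^\top)w_j=(1-\|w_j\|^2)\,\Sigma w_j.
$$

As $\lambda_j>0$ and $\Sigma\succeq0$, this forces $\|w_j\|<1$. So (3) holds with $\mu_j=\lambda_j/(1-\|w_j\|^2)$.

Conversely, under the stated conditions $C=\Sigma-\sum_l\mu_lw_lw_l^\top$ is symmetric, and $Cw_j=\mu_j(1-\|w_j\|^2)w_j=\lambda_jw_j$. This is (2). ∎

### A.3 Proof of Theorem 3

By Theorem 2, the points (4) are precisely the stationary points with $\mu_j=\sigma_j^2$ for all $j$. Let $W$ be any other stationary point, and let $i$ be the first index with $\mu_i\neq\sigma_i^2$. Abbreviate

$$
w=w_i,\qquad \mu=\mu_i,\qquad \tau=\sigma_i^2.
$$

**The missing direction.** Extend the normalized nonzero columns of $W$ to an orthonormal eigenbasis of $\Sigma$. For $j<i$ we have $\mu_j=\sigma_j^2>\lambda_j$, so $w_j\ne0$. After removing the directions of these $i-1$ columns, the remaining basis vectors have eigenvalues $\sigma_i^2,\dots,\sigma_m^2$. Choose one of them, $u$, with eigenvalue $\tau$.

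Either $w$ lies along a remaining basis vector, or $w=0$ and $\mu=\lambda_i<\tau$. Since $\mu\neq\tau$, in both cases $\mu<\tau$ and $u\perp w$.

Put $y=W^\top u$, $a=\|w\|^2$, $b=\|y\|^2$ and $c=(1-b)\tau$. If $u$ is orthogonal to every column, then $y=0$ and $c=\tau$. Otherwise $w_j=\pm\sqrt b\,u$ for a single $j>i$, so $y=\pm\sqrt b\,e_j$ and $c=\lambda_j$ by (3). Either way, $a,b<1$ and

$$
c>\lambda_i,\qquad Wy=bu,\qquad \Lambda y=cy,\qquad Cu=\tau(u-Wy)=cu. \tag{5}
$$

**Negative curvature.** Define

$$
Z=(b+\varepsilon)\,ue_i^\top-wy^\top,\qquad \varepsilon=\frac{2(c-\lambda_i)}{\tau+\mu}>0.
$$

Substituting $c=(1-b)\tau$ and $\lambda_i=(1-a)\mu$ shows that

$$
\varepsilon=a-b+(2-a-b)\,\frac{\tau-\mu}{\tau+\mu}>a-b. \tag{6}
$$

Move along the line $W_1^\top=W_2=W+tZ$. The matrix $R$ becomes $R-tD-t^2ZZ^\top$, where $D=ZW^\top+WZ^\top$. The coefficient of $t^2$ in (1) is therefore

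$$
q=\mathrm{Tr}(D\Sigma D)-2\langle Z,\,CZ-Z\Lambda\rangle.
$$

From (5) and $Cw=\lambda_iw$ we get

$$
D=\varepsilon\,(uw^\top+wu^\top),\qquad CZ-Z\Lambda=(c-\lambda_i)\big((b+\varepsilon)\,ue_i^\top+wy^\top\big).
$$

Using $u\perp w$, and then $2(c-\lambda_i)=(\tau+\mu)\varepsilon$, we obtain

$$
\begin{aligned}
q&=(\tau+\mu)\,a\varepsilon^2-2(c-\lambda_i)\big((b+\varepsilon)^2-ab\big)\\
&=(\tau+\mu)\,\varepsilon\,(b+\varepsilon)\,(a-b-\varepsilon).
\end{aligned}
$$

This is negative by (6), so $W$ is a strict saddle.

**The minima.** Every local minimum consequently has the form (4). The loss is continuous and at least $\lambda_1(\|W_1\|_F^2+\|W_2\|_F^2)$, so it attains a global minimum, which must be one of these points. Substitution into (1) shows that they all have the same loss,

$$
\mathrm{Tr}\,\Sigma-\sum_{j=1}^k\frac{(\sigma_j^2-\lambda_j)^2}{\sigma_j^2}.
$$

Hence all of them are global minima. ∎
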